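# A Short Proof of the Finite Convergence of Bregman Iterations for Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Osher, Goldfarb, and Darbon showed that Bregman iterations solve the basis pursuit problem $\min\{\|u\|_1 : Au=f\}$ in finitely many steps, for every penalty parameter $\mu>0$, provided that $Au=f$ is consistent and the subproblems are solved exactly. We give a short, self-contained proof of this theorem. A telescoping sum shows that the residuals tend to zero. From some point on, each iterate shares its sign vector with infinitely many later iterates, and using these as trial points in the next subproblem shows that the next residual is exactly zero. The proof needs no dual problem, no auxiliary minimization problems, and no error bound. We also extend it to polyhedral regularizers and variable penalty weights with divergent sum, assuming that the problem is feasible and the subproblems have solutions.

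**Key words.** $\ell_1$-minimization, basis pursuit, Bregman iterations, augmented Lagrangian method, finite convergence

**AMS subject classifications.** 65K05, 90C05, 90C25

## 1. Introduction.

Fix a matrix $A\in\mathbb{R}^{m\times n}$ and a vector $f$ in its range. Basis pursuit [6], the standard recovery model of compressed sensing, is the problem

$$\text{(Basis Pursuit)}\qquad \min_u\{\|u\|_1 : Au=f\}. \tag{1.1}$$

Yin, Osher, Goldfarb, and Darbon [16] proposed to solve it by Bregman iterations. Each iteration solves an unconstrained problem

$$\min_u\ \mu\|u\|_1+\frac12\|Au-f^k\|^2, \tag{1.2}$$

where $\mu>0$ is fixed, $\|\cdot\|$ is the Euclidean norm, and $f^k$ is $f$ plus the sum of the earlier residuals. Their main result [16, Theorems 3.2 and 3.3] is that, when the subproblems are solved exactly, all but finitely many iterates solve (1.1). It requires no rank condition on $A$, no sparsity, and no uniqueness of solutions in (1.1) or (1.2).

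In this paper we give a simpler proof of that result under the same hypotheses. The earlier proofs known to us extract a positive threshold from the polyhedral geometry of the problem, and show that the method terminates once its error is below that threshold. We instead compare the iterates with one another. If $u^k$ and $u^l$ have the same sign vector, then

$$\|Au^{k+1}-f\|\le\|Au^l-f\|, \tag{1.3}$$

*even when $l$ is much larger than $k$*. The right-hand side tends to zero as $l\to\infty$, and for large $k$ there are infinitely many such $l$. Hence $Au^{k+1}=f$.

Section 2 reviews the earlier proofs and identifies the ideas we take from them. The complete proof is in sections 3.1 and 3.3 and uses none of the cited results. Section 3.2 gives an example, and section 3.4 compares the proofs step by step. Section 4 treats more general problems, and section 5 concludes.

## 2. Background.

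### 2.1. Bregman iterative regularization.

For a convex function $J$ and a subgradient $p\in\partial J(v)$, the Bregman distance [3] is

$$D_J^p(u,v)=J(u)-J(v)-\langle p,u-v\rangle\ge0. \tag{2.1}$$

Osher, Burger, Goldfarb, Xu, and Yin [11] introduced the procedure of repeatedly minimizing a fidelity term $H$ plus the Bregman distance to the previous iterate. They proved that $H$ decreases along the iterates, at the rate $O(1/k)$ for exact data. Our estimate (3.7) is a form of their telescoping argument, shortened by the homogeneity of the norm.

### 2.2. Earlier proofs of finite convergence.

The proof in [16] covers $\mathbb{R}^n$ by finitely many cones and considers a constrained least-squares problem on each. By the rate from [11], the iterates eventually avoid every cone whose least-squares value is positive. The recent text by Lu [8, section 10.2.4] follows the same route. The fact that a feasible iterate is optimal also comes from [16], and we reprove it as Theorem 3.1.

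An older route uses the equivalence of Bregman iterations with the augmented Lagrangian method [16, section 3.4]. Finite convergence of that method for linear programs goes back to Polyak and Tretyakov [12] and Bertsekas [1]. Rockafellar [13, 14] analyzed it as the proximal point algorithm applied to the dual problem. Luque [9] and Ferris [7] gave general conditions for that algorithm to terminate, and [2, Chapter 5] contains a textbook account.

Among related results, Yin and Osher [15] studied the effect of subproblem errors once the iteration has entered the optimal face. Burger, Möller, Benning, and Osher [4] and Moeller and Burger [10] analyzed the continuous-time version of the method.

Passing to a subsequence with a constant active set is a standard device; see [5, section 4.4.1] for a recent instance. The step we have not found in earlier proofs is to use such a subsequence as a minimizing sequence for one fixed, earlier subproblem.

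## 3. Bregman iterations for basis pursuit.

### 3.1. Formulations.

Let $J(u)=\mu\|u\|_1$, and write $r^k=f-Au^k$ for the residual. Starting from $u^0=p^0=\mathbf{0}$, the method computes, for $k=0,1,\dots$,

$$u^{k+1}\in\arg\min_u\ D_J^{p^k}(u,u^k)+\frac12\|Au-f\|^2, \tag{3.1}$$

$$p^{k+1}=p^k+A^\top r^{k+1}. \tag{3.2}$$

Any minimizer may be chosen in (3.1). After dropping the terms that do not depend on $u$, its objective is

$$Q_k(u):=J(u)-\langle p^k,u\rangle+\frac12\|Au-f\|^2. \tag{3.3}$$

By (3.2),

$$p^k=A^\top y^k,\qquad\text{where } y^k:=r^1+\dots+r^k,\quad y^0:=\mathbf{0}. \tag{3.4}$$

Completing the square shows that $Q_k(u)$ differs by a constant from $J(u)+\frac12\|Au-f^{k+1}\|^2$, where $f^{k+1}=f+y^k$. This is the form (1.2), called Version 2 in [16]. It is continuous and coercive, so the iterates exist.

The smooth part of $Q_k$ has gradient $-p^{k+1}$ at $u^{k+1}$. The first-order optimality condition is therefore $p^{k+1}\in\partial J(u^{k+1})$, and $p^0\in\partial J(u^0)$ holds trivially. In coordinates, $|p_i^k|\le\mu$ for all $i$, and $p_i^k=\mu\,\mathrm{sgn}(u_i^k)$ whenever $u_i^k\neq0$. Writing $\mathrm{sgn}(u)\in\{-1,0,1\}^n$ for the sign vector of $u$, we obtain for every $k\ge 0$

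$$\langle p^k,u\rangle\le J(u)\ \text{ for all }u,\quad\text{with equality if }\ \mathrm{sgn}(u)=\mathrm{sgn}(u^k). \tag{3.5}$$

### 3.2. Motivation.

Take $m=n=1$, $A=1$, $f=1$, and $\mu=5/2$. Then

$$(u^1,u^2,\dots)=(0,\ 0,\ \tfrac12,\ 1,\ 1,\dots),\qquad (p^1,p^2,\dots)=(1,\ 2,\ \tfrac52,\ \tfrac52,\ \tfrac52,\dots).$$

The sign $0$ repeats before the solution is reached. So we cannot argue, as one does for active-set methods, that no pattern is visited twice. The sign $+1$ occurs infinitely often. The first iterate with this sign, $u^3$, is infeasible, but its successor is the solution. The proof below shows that this always happens: *an iterate whose sign vector occurs infinitely often is followed by a solution.*

### 3.3. Convergence results.

Throughout this subsection, $Au=f$ is consistent, $\mu>0$ is arbitrary, and $\{u^k\}$ is any sequence generated by (3.1)–(3.2). As in [16], we first reduce optimality to feasibility.

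**Theorem 3.1.** *If $Au^k=f$, then $u^k$ solves* (1.1).

*Proof.* If $Av=f$, then (3.4) and (3.5) give $J(u^k)=\langle p^k,u^k\rangle=\langle y^k,f\rangle=\langle p^k,v\rangle\le J(v)$. ■

**Theorem 3.2.** *There is a finite $K$ such that $u^k$ solves* (1.1) *for every $k\ge K$.*

*Proof.* Fix $v$ with $Av=f$. For $l\ge1$ we have $\langle p^{l-1},u^l\rangle\le J(u^l)=\langle p^l,u^l\rangle$ by (3.5). Since $r^l=A(v-u^l)$, it follows from (3.2) that

$$\|r^l\|^2=\langle p^l-p^{l-1},\,v-u^l\rangle\le\langle p^l-p^{l-1},\,v\rangle. \tag{3.6}$$

Summing gives, for every $N$,

$$\sum_{l=1}^N\|r^l\|^2\le\langle p^N,v\rangle\le J(v), \tag{3.7}$$

so $r^l\to\mathbf{0}$.

There are only finitely many sign vectors. Hence, for every sufficiently large $k$, there are infinitely many $l$ with $\mathrm{sgn}(u^l)=\mathrm{sgn}(u^k)$. For each such $l$, (3.5) and the minimality of $u^{k+1}$ give

$$\frac12\|r^{k+1}\|^2\le Q_k(u^{k+1})\le Q_k(u^l)=\frac12\|r^l\|^2. \tag{3.8}$$

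Letting $l\to\infty$ through these indices, with $k$ fixed, yields $r^{k+1}=\mathbf{0}$. By Theorem 3.1, $u^{k+1}$ solves (1.1). ■

*Remark.* The same $K$ works for all choices of minimizers. If $u$ and $u'$ both minimize $Q_k$, then $Q_k(\frac{u+u'}2)\le\min Q_k-\frac18\|Au-Au'\|^2$, so $Au=Au'$. By induction, the sequences $\{r^k\}$ and $\{p^k\}$ do not depend on the choices made.

### 3.4. Comparison with the earlier proofs.

Both earlier routes, like ours, need the residuals to tend to zero and feasible iterates to be optimal. They differ from ours in how they pass from small residuals to a zero residual.

The *cone argument* of [16] does this in three steps.

1. It attaches to each iterate a cone determined by $p^k$.
2. It introduces the least-squares value of each cone and waits until $\frac12\|r^k\|^2$ is below the smallest positive such value.
3. It deduces feasibility from membership in a cone of value zero.

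The last step needs a further argument, which is not written out in [16]. In section 3.2, for instance, $u^3$ lies in the cone $[0,\infty)$, whose value is zero, and yet $u^3$ is infeasible. One must check that the Bregman distance vanishes on the cone and then compare $u^{k+1}$ with the points of the cone. That comparison alone is as long as (3.8). Making it with later iterates removes steps 1 and 2.

The *dual argument*, in the shortest form we know, also takes three steps.

1. It identifies $\{y^k\}$ as the proximal point sequence of the function $g$ that equals $-\langle f,y\rangle$ on $\{y:\|A^\top y\|_\infty\le\mu\}$ and $+\infty$ elsewhere. In particular, $-r^k\in\partial g(y^k)$ for $k\geq1$.
2. It shows that $\partial g$ takes finitely many values, each a closed set, so that those not containing $\mathbf{0}$ stay a positive distance from it. This gives Luque's condition [9], and it makes $y^k$ a minimizer of $g$ for large $k$.
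3. It uses the fact that minimizers of $g$ are fixed by the proximal map to conclude that $r^{k+1}=y^{k+1}-y^k=\mathbf{0}$.

Here the pigeonhole principle and (3.8) replace all three steps, and the dual problem never appears.

The threshold arguments have one advantage: they can be made to bound $K$ in terms of their thresholds. Our proof, like the statement of [16, Theorem 3.3], asserts only that $K$ is finite.

## 4. Extensions.

The finite convergence theorem is extended in [16] to varying $\mu$ and to more general functionals. We now recover both extensions. Nothing in this section is needed for Theorem 3.2.

### 4.1. General convex functionals.

Let $A$ be a bounded linear operator between real Hilbert spaces, and let $J$ be convex with values in $(-\infty,\infty]$. Let $H(u)=h(Au-f)$, where $h\ge0$ is convex, differentiable, and zero exactly at $\mathbf{0}$. Assume that $A\tilde u=f$ for some $\tilde u$ with $J(\tilde u)<\infty$. Given weights $t_k>0$, set $p^0=\mathbf{0}$ and

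$$u^{k+1}\in\arg\min_u\ J(u)-\langle p^k,u\rangle+t_{k+1}H(u),\qquad p^{k+1}=p^k-t_{k+1}\nabla H(u^{k+1}). \tag{4.1}$$

We assume that these minimizers exist. Comparing $u^{k+1}$ with $u^{k+1}+s(v-u^{k+1})$, using the convexity of $J$, and letting $s\downarrow0$ shows that $p^{k+1}\in\partial J(u^{k+1})$. Thus $D_k(v):=D_J^{p^k}(v,u^k)$ is nonnegative for $k\ge1$.

**Theorem 4.1.** *Under these assumptions, suppose that $\sum_k t_k=\infty$ and that one of the following holds:*

1. *Only finitely many distinct sets occur among the $\partial J(u^k)$.*
2. *There are sets $U_k\ni u^k$ such that the numbers $\eta_k:=\inf_{U_k}H$ take finitely many values, and $D_k$ vanishes on $U_k$ whenever $\eta_k=0$.*

*Then $u^k$ solves $\min\{J(u):Au=f\}$ for all sufficiently large $k$.*

*Proof.* Let $k\ge1$. Since $u^{k+1}$ minimizes $D_k+t_{k+1}H$ and $D_k\ge0$,

$$H(u^{k+1})\le H(v)\quad\text{whenever } D_k(v)=0. \tag{4.2}$$

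Taking $v=u^k$ shows that $H(u^k)$ is nonincreasing. As in [11], the convexity of $H$, the equality $H(\tilde u)=0$, and (2.1) give

$$t_{k+1}H(u^{k+1})\le\langle p^{k+1}-p^k,\tilde u-u^{k+1}\rangle=D_k(\tilde u)-D_{k+1}(\tilde u)-D_k(u^{k+1}).$$

Hence $\sum_{k\ge2}t_kH(u^k)\le D_1(\tilde u)<\infty$. Since $\sum_kt_k=\infty$ and $H(u^k)$ is nonincreasing, $H(u^k)\to0$.

Under condition 1, for every sufficiently large $k$ there are infinitely many $l$ with $\partial J(u^l)=\partial J(u^k)$. For these $l$, the vector $p^k$ is a subgradient at both $u^k$ and $u^l$, and the two subgradient inequalities give $D_k(u^l)=0$. Taking $v=u^l$ in (4.2) and letting $l\to\infty$ yields $H(u^{k+1})=0$.

Under condition 2, $0\le\eta_k\le H(u^k)\to0$ forces $\eta_k=0$ for all large $k$. Taking the infimum over $v\in U_k$ in (4.2) again yields $H(u^{k+1})=0$.

In both cases, $Au^k=f$ for all large $k$. By (4.1), $p^k$ lies in the range of $A^*$. Hence, for these $k$ and every $v$ with $Av=f$, we have $J(v)-J(u^k)=D_k(v)\ge0$. ■

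For a consistent system, condition 2 with $t_k\equiv1$ covers [16, Theorem 5.1], without the attainment hypothesis on the sets made there. The argument for this case is that of [16], completed by (4.2).

### 4.2. Polyhedral functionals and varying penalties.

Condition 1 always holds when $J$ is polyhedral on $\mathbb{R}^n$, that is, a maximum of finitely many affine functions on a polyhedron and $+\infty$ outside it. Indeed, the affine pieces and constraints that are active at $u$ determine $w\mapsto J(u+w)-J(u)$ near $w=\mathbf{0}$. By convexity they determine $\partial J(u)$, and there are finitely many possible active sets.

In particular, take $J=\|\cdot\|_1$, $h=\frac12\|\cdot\|^2$, and $t_k=1/\mu^k$. After multiplying $p^k$ by $\mu^k$, (4.1) is the scheme with varying parameters $\mu^k>0$ from [16, section 3.3]. Its subproblems have solutions by the argument of section 3.1. For a consistent system, it therefore converges finitely whenever $\sum_k1/\mu^k=\infty$. This includes the bounded sequences $\{\mu^k\}$ considered in [16], and it is the step size condition familiar from the proximal point algorithm [2].

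## 5. Conclusion.

For a consistent system, the finite convergence of exact Bregman iterations for basis pursuit follows from two inequalities. Inequality (3.7) makes the residuals square summable. Inequality (3.8) bounds the residual of $u^{k+1}$ by that of every iterate with the signs of $u^k$. A sign vector that is ever followed by a nonzero residual can therefore occur only finitely often, and there are only finitely many sign vectors.
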